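# Social Power under Periodic Fluctuations Within an Issue: The Threshold for Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeGroot–Friedkin model, a group on non-star networks forgets its initial social power even if the network switches between issues. This result assumes that the network is frozen while an issue is discussed. We determine, up to constant factors, how much periodic fluctuation during the discussion can be allowed. Suppose that at most $m$ individuals vary their relative weights by factors of at most $e^{\epsilon}$, $\epsilon\le1$, with period at most $P$, around nominal networks whose centralities are bounded away from $1/2$. If $mP^2\epsilon$ is below a constant, initial social power is forgotten exponentially fast in groups of every size. If $mP^2\epsilon$ exceeds another constant, we construct a network with two exponentially stable power structures. In that range, the worst-case lasting effect of the initial condition has order $\min\{1,mP\epsilon\}$. In a large group of $n$ individuals, one member whose weights fluctuate by a relative amount $O(n^{-2})$ can destroy forgetting.

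## I. Introduction

Opinion dynamics studies how the members of a group influence one another. In the DeGroot model [1], individuals repeatedly average their opinions. The social power of an individual is the weight of its initial opinion in the resulting consensus. The DeGroot–Friedkin model [2] applies this process to a sequence of issues, with each individual taking its power on one issue as its self-weight on the next. On a fixed, strongly connected, non-star network, all non-autocratic initial conditions lead to one equilibrium [2].

Ye, Liu, Anderson, Yu and Başar [3] proved that this convergence is exponential. They also showed that initial power is forgotten exponentially fast under arbitrary switching among finitely many such networks, a property they call self-regulation. They emphasise one hypothesis: the network may change between issues, but not during an issue. Yet the attention that members pay one another can vary within a meeting, for example when they speak in a fixed rotation.

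Related work does not show how far this hypothesis can be relaxed. Chen, Duan, Friedkin and Bullo [4] treat switching and random perturbations from issue to issue. The time-varying self-appraisal model in [5] has doubly stochastic interactions and a single limit. Local robustness to heterogeneous topic coupling is proved in [6]. For linear Markov chains, Saloff-Coste and Zúñiga [7, Sec. 4.2] show that alternating two kernels with nearly uniform stationary laws can produce a very non-uniform law. Their chain still forgets its initial distribution. We know of no earlier threshold, or example of bistability, for the DeGroot–Friedkin model with variation inside an issue.

### A. Contributions of This Paper

We consider relative fluctuations of size $\epsilon\le1$ and period at most $P$, made by at most $m$ individuals. The nominal centralities are at most $(1-\kappa)/2$, for a fixed $\kappa\in(0,1/2]$. Let $D$ be the largest possible long-run $1$-norm distance between two trajectories that differ only in their initial conditions. We prove that there are absolute constants $c,K>0$ such that

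$$
D=0\quad\text{if } mP^2\epsilon\le c\kappa^3,
\qquad
D=\Theta_\kappa\big(\min\{1,mP\epsilon\}\big)\quad\text{if } mP^2\epsilon\ge K .
$$

The first statement extends the forgetting theorem of [3]. The second shows that the extension has the best possible order in $m$ and $P$ simultaneously.

The factor $P^2$ comes from resonance. A fluctuation whose period matches a cycle of the network can redistribute a fraction of order $mP\epsilon$ of the power. Self-weights delay the flow of influence around the cycle, and a relative change of order $1/P$ in this delay detunes the resonance. The feedback gain is the product of these two effects. Dispersive optical bistability [8] has an analogous mechanism.

### B. Structure of the Paper

Section II defines the model and collects the tools. Section III proves contraction below the threshold. Section IV constructs the bistable networks, and Section V concludes.

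## II. Background and Problem Statement

Let $\operatorname{int}(\Delta_n)$ be the set of positive probability vectors in $\mathbb R^n$, $n\ge3$. Write $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$. Products, quotients and logarithms of vectors are taken entrywise. Hilbert's projective metric is $d(x,x')=\operatorname{osc}\log(x/x')$. We call a fixed point *stable* if the Jacobian there has spectral radius less than one, so that it is locally exponentially stable.

We use two standard consequences of the Markov chain tree theorem [9]. Bounds of type (i) appear in [10].

**Lemma 1.** *Let $\mu$ be the stationary law of a finite irreducible Markov chain with off-diagonal transition probabilities, or rates, $q_{vw}$.*

*(i) Multiplying each $q_{vw}$ by a factor in $[e^{-\eta_v},e^{\eta_v}]$ moves $\mu$ by at most $2\sum_v\eta_v$ in the metric $d$. Likewise, a first-order variation with $|\dot q_{vw}|\le\eta_vq_{vw}$ gives $\operatorname{osc}(\dot\mu/\mu)\le2\sum_v\eta_v$.*

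*(ii) Suppose each nonzero $q_{vw}$ is an integer power of $\delta$ times a function of $(\delta,\xi)$ that is positive and analytic near $(0,\xi^0)$. Then each entry of $\mu$ has the same form.*

*Proof.* The tree theorem states that $\mu_v$ is proportional to the sum, over spanning trees directed towards $v$, of the product of the $q$'s on the tree. A tree uses at most one entry from each row, which gives (i). The functions in (ii) are closed under sums, products and quotients. ∎

### A. The DeGroot–Friedkin Model

A *relative interaction matrix* $C$ is row-stochastic and irreducible, with zero diagonal. Its dominant left eigenvector $\gamma\in\operatorname{int}(\Delta_n)$ lists the centralities. For self-weights $x\in(0,1)^n$, put $X=\operatorname{diag}(x)$ and $W=X+(I-X)C$. The dominant left eigenvector of $W$ is $F(x)$, where [2]

$$
F_i(x)=\frac{\gamma_i/(1-x_i)}{\sum_j\gamma_j/(1-x_j)} .\tag{1}
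$$

One has $\max_i\gamma_i<1/2$ unless the graph of $C$ is a star [2]. Throughout, we fix a margin $\kappa\in(0,1/2]$.

### B. Fluctuations Within an Issue

**Definition 1 (Schedule).** Let $m\ge1$ and $P\ge2$ be integers, and let $\epsilon>0$. An *$(m,P,\epsilon)$-schedule* is a sequence $C_0,C_1,\dots$ of row-stochastic matrices, periodic with period at most $P$, for which there is a *nominal* relative interaction matrix $C$ such that:

1. $\max_i\gamma_i\le(1-\kappa)/2$;
2. $e^{-\epsilon}C(i,j)\le C_t(i,j)\le e^{\epsilon}C(i,j)$ for all $i,j,t$;
3. outside one set of at most $m$ rows, every $C_t$ agrees with $C$.

Each issue $s=0,1,\dots$ has a schedule, started at $t=0$. The schedule, including its nominal matrix, may change arbitrarily with $s$. On an issue with self-weights $x$, opinions evolve by

$$
y(t+1)=W_t\,y(t),\qquad W_t=X+(I-X)C_t .
$$

As in [3], the initial self-weights satisfy $0\le x_i(0)<1$ and are not all zero. The matrices $W_t$ then share a primitive zero pattern. For a $P$-periodic schedule there are therefore unique vectors $\mu_t\in\operatorname{int}(\Delta_n)$, $t\in\mathbb Z_P$, with

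$$
\mu_t^\top=\mu_{t+1}^\top W_t ,\tag{2}
$$

and opinions converge to the consensus value $\mu_0^\top y(0)$. Social power is thus $G(x):=\mu_0$. Self-appraisal gives

$$
x(s+1)=G_s(x(s)),\tag{3}
$$

where $G_s$ is the map of the schedule on issue $s$.

Equation (2) says that $\mu$ is a stationary measure of the irreducible *lifted chain*, which moves from $(i,t+1)$ to $(j,t)$ with probability $W_t(i,j)$.

**Objective.** Determine the *residual memory*

$$
D(m,P,\epsilon)=\sup\ \limsup_{s\to\infty}\|x(s)-x'(s)\|_1 .
$$

The supremum is over group sizes, sequences of $(m,P,\epsilon)$-schedules, and pairs of trajectories of (3) driven by the same sequence.

### C. Contraction in Hilbert's Metric

We argue with infinitesimal displacements, as in [3], but in the metric underlying the Lyapunov function of [2]. For $x\in\operatorname{int}(\Delta_n)$ and a displacement $\dot x$ with zero sum, let $|\dot x|_x=\operatorname{osc}(\dot x/x)$.

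Every curve from $x$ to $x'$ has length at least $d(x,x')$ in this norm. The straight segment has length exactly $d(x,x')$, because the same indices maximise and minimise $\dot x/x$ along it. A bound on a derivative over a convex set therefore gives the same Lipschitz bound in $d$.

With $v=\dot x/x$ we have $v_i=\sum_jx_j(v_i-v_j)$, and hence

$$
\frac{|\dot x_i|}{1-x_i}\le x_i\,|\dot x|_x .\tag{4}
$$

In particular $\|\dot x\|_1\le|\dot x|_x$, so $\|x-x'\|_1\le d(x,x')$. By (1), $\dot F_i/F_i-\dot x_i/(1-x_i)$ does not depend on $i$. Thus

$$
|\dot F|_{F(x)}\le\max_{i\ne j}(x_i+x_j)\,|\dot x|_x .\tag{5}
$$

## III. Contraction Analysis Below the Threshold

Fix a schedule. We take its period to be $P$, since a shorter period only improves the bounds. Put

$$
\theta=2mP\epsilon,\qquad \pi=F(x),\qquad h_t=\mu_t/\pi .
$$

The lifted chain differs from that of the constant schedule $C$ in at most $mP$ rows. Lemma 1(i) and the identity $\pi^\top h_t=1$ give

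$$
\operatorname{osc}\log h\le\theta,\qquad e^{-\theta}\le h_t(i)\le e^{\theta},\tag{6}
$$

where the oscillation is over both $i$ and $t$. The main task is to bound the derivative of $h$ with respect to $x$, without reference to $n$ or to mixing times.

### A. A Smoothing Estimate

**Lemma 2.** *Let $\tilde C$ be row-stochastic, let $0<x_j\le1-r$ with $r>0$, and put $\tilde W=X+(I-X)\tilde C$. Let $\beta$ be $P$-periodic with $|\beta_t(j)|\le b\,x_j$. Then*

$$
g_t=\tilde Wg_{t+1}+\beta_{t+1}-\beta_t
$$

*has a $P$-periodic solution with $\|g\|_\infty\le K_1Pb/r$, where $K_1$ is an absolute constant.*

*Proof.* Regard $g(j)$ and $\beta(j)$ as functions on $\mathbb Z_P$. Let $(Sf)_t=f_{t+1}$ and $R_j=(1-x_j)(I-x_jS)^{-1}$. The equation becomes

$$
g(j)=SR_j\sum_i\tilde C(j,i)\,g(i)+\frac{R_j(S-I)\beta(j)}{1-x_j}.
$$

Let $j=j_0,j_1,\dots$ be the Markov chain with kernel $\tilde C$. Provided the series converges absolutely, a solution is

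$$
g(j)=\mathbb E\sum_{k\ge0}S^kR_{j_0}\cdots R_{j_k}(S-I)\frac{\beta(j_k)}{1-x_{j_k}} .\tag{7}
$$

By Cauchy–Schwarz and Parseval, the $\infty$-norm of a convolution operator on $\mathbb Z_P$ is at most the Euclidean norm of its list of eigenvalues. For a $P$th root of unity $\omega$, put $y_\omega=|1-\omega|^2\le4$. The corresponding eigenvalue of $R_j$ has squared modulus

$$
\frac{(1-x_j)^2}{(1-x_j)^2+x_jy_\omega}\le\frac1{1+x_jy_\omega}\le e^{-x_jy_\omega/5}.
$$

The operator in the $k$th term of (7) therefore has norm at most $\Psi(\tau_k)$, where

$$
\tau_k=x_{j_0}+\dots+x_{j_k},\qquad \Psi(\tau)^2=\sum_\omega y_\omega e^{-\tau y_\omega/5}.
$$

Since $\Psi$ decreases, on every path the norms of the terms sum to at most

$$
\frac br\sum_kx_{j_k}\Psi(\tau_k)\le\frac br\int_0^\infty\Psi(\tau)\,d\tau .
$$

Now $ye^{-\tau y/10}\le4/\tau$. Also $y_\omega\ge16l^2/P^2$ for $\omega=e^{\pm2\pi\mathrm il/P}$ and $1\le l\le P/2$. Hence $\Psi(\tau)^2\le(8/\tau)\sum_{l\ge1}e^{-\tau l^2/P^2}$. Substituting $\tau=P^2\sigma$ gives

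$$
\int_0^\infty\Psi(\tau)\,d\tau\le P\int_0^\infty\Big(\frac8\sigma\sum_{l\ge1}e^{-\sigma l^2}\Big)^{1/2}d\sigma=:K_1P .
$$

The last integrand is $O(\sigma^{-3/4})$ near zero and decays exponentially at infinity, so $K_1<\infty$. ∎

**Lemma 3.** *Let $\theta\le1$, and let $x\in\operatorname{int}(\Delta_n)$ satisfy $x_j\le1-r$ for all $j$. For every displacement $\dot x$ with zero sum,*

$$
\operatorname{osc}(\dot h/h)\le K_2\,\frac{P\theta}{r}\,|\dot x|_x,\qquad K_2=22K_1 .
$$

*Proof.* Define $\tilde C_t(j,i)=\gamma_iC_t(i,j)/\gamma_j$ and $\tilde W_t=X+(I-X)\tilde C_t$. Define $\tilde C$ and $\tilde W$ from $C$ in the same way. Then $\tilde C$ is row-stochastic, and $\tilde C_t$ does not depend on $x$.

By (1), $\tilde W_t(j,i)=\pi_iW_t(i,j)/\pi_j$, so (2) reads $h_t=\tilde W_th_{t+1}$. In particular $h_{t+1}-h_t=(I-X)(I-\tilde C_t)h_{t+1}$. Differentiating $h_t=\tilde W_th_{t+1}$ therefore gives

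$$
\dot h_t=\tilde W_t\dot h_{t+1}+\beta_{t+1}-\beta_t,\qquad
\beta_t(j)=\frac{\dot x_j}{1-x_j}\big(h_t(j)-1\big).
$$

By (4) and (6), Lemma 2 applies with $b=2\theta|\dot x|_x$. Let $g$ be the solution it provides, and put $\rho_t=\pi(\dot h_t-g_t)$. Subtracting the two equations yields

$$
\rho_t^\top=\rho_{t+1}^\top W_t+\mu_{t+1}^\top E_t,\qquad
E_t=\operatorname{diag}(g_{t+1}/h_{t+1})\,(W_t-W).
$$

Each $E_t$ has zero row sums and at most $m$ nonzero rows. Moreover, $|E_t(i,j)|\le2e\epsilon\|g\|_\infty W_t(i,j)$.

The first-order variation of $\mu$ under $\dot W_t=E_t$ solves the same equation as $\rho$. By irreducibility, the two differ by a multiple of $\mu$. Lemma 1(i) now gives $\operatorname{osc}(\rho/\mu)\le2e\theta\|g\|_\infty$. Since $\dot h/h=g/h+\rho/\mu$, we obtain $\operatorname{osc}(\dot h/h)\le4e\|g\|_\infty\le11\|g\|_\infty$. ∎

### B. Forgetting Under Arbitrary Switching of Schedules

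**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $x(s)$ and $x'(s)$ be trajectories of (3) driven by the same sequence of $(m,P,\epsilon)$-schedules.*

*(i) If $mP^2\epsilon\le c\kappa^3$, then for all sufficiently large $s$,*

$$
d\big(x(s+1),x'(s+1)\big)\le(1-\kappa^2/6)\,d\big(x(s),x'(s)\big).
$$

*(ii) For all $m,P,\epsilon$, we have $\limsup_s\|x(s)-x'(s)\|_1\le12\,mP\epsilon/\kappa^2$.*

*Proof.* Take $c=\min\{1,1/(24K_2)\}$. We may assume $\theta\le\kappa$, because this holds in (i), and (ii) is trivial otherwise.

We first find an absorbing set, adapting [3, Lemma 3]. By (1) and (6),

$$
\frac{1-G_i(x)}{G_i(x)}\ge e^{-\theta}\,\frac{1+\kappa}{1-\kappa}\,(1-x_i)\ge e^{\kappa}(1-x_i).
$$

Equivalently, $1/(1-G_i(x))\le1+e^{-\kappa}/(1-x_i)$. Since $1-e^{-\kappa}>\kappa/2$, every trajectory eventually satisfies $x_i\le1-\kappa/2$ for all $i$. For such $x$ and $i\ne j$, the bound $\gamma_i+\gamma_j\le1-\kappa$ gives

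$$
\frac{1-G_i-G_j}{G_i+G_j}\ge e^{-\kappa}\,\frac{\kappa}{1-\kappa}\cdot\frac\kappa2\ge\frac{\kappa^2}2 .
$$

Every trajectory thus eventually remains in the convex set

$$
\mathcal A=\{x\in\operatorname{int}(\Delta_n):\ x_i\le1-\kappa/2,\ \ x_i+x_j\le1-\kappa^2/3\ \text{ for all } i\ne j\}.
$$

Because $G=Fh_0$, inequality (5) and Lemma 3 show that on $\mathcal A$,

$$
|\dot G|_{G(x)}\le\Big(1-\frac{\kappa^2}3+\frac{4K_2\,mP^2\epsilon}{\kappa}\Big)|\dot x|_x .
$$

This proves (i).

For (ii), let $\bar x(s)$ be a trajectory driven by the nominal matrices. It also eventually remains in $\mathcal A$. For large $s$, (5) and (6) give

$$
d\big(x(s+1),\bar x(s+1)\big)\le\theta+(1-\kappa^2/3)\,d\big(x(s),\bar x(s)\big).
$$

Hence $\limsup_s d(x(s),\bar x(s))\le3\theta/\kappa^2$. The same holds for $x'$, and the triangle inequality completes the proof. ∎

## IV. Bistability Above the Threshold

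We now show that both parts of Theorem 1 have the right order. In the examples, one schedule is used on every issue, so (3) is autonomous.

**Theorem 2.** *There is an absolute constant $K$ such that the following hold whenever $m\ge1$, $P\ge2$, $0<\epsilon\le1$ and $mP^2\epsilon\ge K$.*

*(i) For every $n\ge KmP$, there is an $(m,P,\epsilon)$-schedule on $n$ individuals whose map $G$ has two distinct stable fixed points.*

*(ii) For some group size, there is an $(m,P,\epsilon)$-schedule whose map $G$ has stable fixed points $x,x'$ with*

$$
\|x-x'\|_1\ge10^{-3}\min\{1,mP\epsilon\}.
$$

The proof introduces a class of nonlinear Markov chains, realises them in the DeGroot–Friedkin model, and exhibits two bistable members of the class.

### A. Ring Systems and Their Realisation

**Definition 2 (Ring system).** A *ring system* of period $P$ consists of:

- a finite set of rings $\ell$, positive integers $N_{\ell,\phi}$ for $\phi\in\mathbb Z_P$, and a constant $\lambda>0$;
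- $L$ *moves*, where move $e$ has a source ring $\ell_e$, a target ring $\ell'_e$, a shift $\sigma_e\in\mathbb Z_P$, and rates $q_e(\phi)>0$.

Given a positive vector $\nu=(\nu_{\ell,\phi})$, consider the continuous-time chain with transitions

$$
\begin{aligned}
(\ell,\phi)&\to(\ell,\phi+1)&&\text{at rate } u_\ell(\nu)=\lambda\sum_{p\in\mathbb Z_P}\nu_{\ell,p}/N_{\ell,p},\\
(\ell_e,\phi)&\to(\ell'_e,\phi+\sigma_e)&&\text{at rate } q_e(\phi).
\end{aligned}
$$

We require this chain to be irreducible, and denote its stationary law by $T(\nu)$. The system has *contrast at most $B$* if its rates can be written as $q_e(\phi)=\bar q_e/(1+\exp(-b_e(\phi)))$ with $|b_e(\phi)|\le B$.

**Lemma 4 (Realisation).** *Suppose a ring system has contrast at most $B$, and $T$ has distinct stable fixed points $\nu^*,\nu^\circ$. Let $k\ge1$ be an integer.*

*(i) For every $n\ge5+\sum N_{\ell,\phi}+4kPL$, some $((2k-1)L,P,B/k)$-schedule on $n$ individuals has two distinct stable fixed points.*

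*(ii) For some group size, a schedule with these parameters has two stable fixed points at $1$-norm distance at least $\frac12\|\nu^*-\nu^\circ\|_1$.*

*Proof.* Let $\delta>0$ be small. Constants in $O(\cdot)$ may depend on everything except $\delta$.

*Part 1: The core network.* Each individual in the core has a level in $\mathbb Z_P$. For each $(\ell,p)$, create a *committee* of $N_{\ell,p}$ individuals at level $p$. For each move $e$, create a *gate* with individuals $v_{-k},\dots,v_k$ at level $0$. The weights are as follows.

- Each member of committee $(\ell_e,1)$ gives weight $\delta\bar q_e/\lambda$ to the individual $v_0$ of gate $e$.
- Each member of committee $(\ell,p)$ spreads all its otherwise unassigned weight evenly over committee $(\ell,p-1)$.
- For $|j|<k$, a path of $P$ edges leads from $v_j$ to each of $v_{j\pm1}$. Each path passes through its own $P-1$ relays, at levels $-1,\dots,1-P$. A relay gives weight one to its successor.
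- In $C_t$, the first edge of the path from $v_j$ to $v_{j\pm1}$ has weight $1/(1+\exp(\mp b_e(-t-1)/k))$. Its nominal weight is $1/2$.
- The individual $v_{-k}$ spreads its weight evenly over committee $(\ell_e,-1)$. The individual $v_k$ does so over committee $(\ell'_e,\sigma_e-1)$.

The nominal matrix is irreducible and has zero diagonal. A gate, including its relays, has at most $4kP$ individuals. At most $(2k-1)L$ rows fluctuate, and their entries stay within factors $e^{\pm B/k}$ of the nominal values.

Define the *phase* of a lifted state $(i,t)$ to be the level of $i$ minus $t$. A step along a self-loop raises the phase by one. A step out of $v_k$ adds $\sigma_e$. Every other step preserves it.

A walk that enters gate $e$ in phase $\phi$ and takes no self-loop therefore meets the same bias at every $v_j$. By the gambler's ruin formula, it leaves through $v_k$ with probability $1/(1+\exp(-b_e(\phi)))$. The accumulation of a bias locked to the clock also drives the example in [7].

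*Part 2: The limit $\delta\to0$.* Give each committee member $i$ the self-weight $\delta\xi_i$, with $\xi_i>0$ fixed. Give gate individuals self-weights $O(\delta)$. Set

$$
\nu_{\ell,p}=\sum_{i\in(\ell,p)}\xi_i,\qquad
Z_{\ell,\phi}=\sum_{i\in(\ell,\phi)}\mu_0(i),\qquad Z=\sum_{\ell,\phi}Z_{\ell,\phi}.
$$

By (2), every $i\in(\ell,p-1)$ satisfies

$$
\mu_{p-1-\phi}(i)\ge\frac{1-O(\delta)}{N_{\ell,p-1}}\sum_{j\in(\ell,p)}\mu_{p-\phi}(j).
$$

Summing over $i$ and going around the ring shows that the $P$ committee masses in phase $\phi$ agree up to factors $1+O(\delta)$. The same lower bound then forces

$$
\mu_{p-\phi}(i)=(1+O(\delta))\,Z_{\ell,\phi}/N_{\ell,p},\qquad i\in(\ell,p).
$$

Observe the lifted chain only at its visits to committee states. The restriction of $\mu$ is stationary for this observed chain. Group its states by ring and phase.

The stationary flow through self-loops from group $(\ell,\phi)$ to group $(\ell,\phi+1)$ is

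$$
(\delta/\lambda)\,Z_{\ell,\phi}\,\big(u_\ell(\nu)+O(\delta)\big).
$$

An excursion through a gate has bounded expected length, so it contains a self-loop with probability $O(\delta)$. By Part 1, the flow from $(\ell_e,\phi)$ through $v_k$ to $(\ell'_e,\phi+\sigma_e)$ is

$$
(\delta/\lambda)\,Z_{\ell_e,\phi}\,\big(q_e(\phi)+O(\delta)\big).
$$

All other flows between different groups are $O(\delta^2Z)$. Dividing the balance equations by $\delta Z/\lambda$ and using irreducibility gives

$$
\mu_0(i)/Z\longrightarrow T(\nu)_{\ell,p}/N_{\ell,p},\qquad i\in(\ell,p).\tag{8}
$$

The mass of a gate state is the sum, over entry phases, of the entering flow times the expected number of visits. For a gate individual $i$, the ratio $\mu_t(i)/(\delta Z)$ thus tends to a positive limit depending only on $\nu$.

*Part 3: Proof of (i).* Place the remaining $n_0\ge5$ individuals in a *reservoir*. Each member of each committee $(\ell,1)$ gives weight $\delta^2$ to one fixed reservoir member. Each reservoir member gives weight $\delta^3n_0/((n_0-1)P)$ to one fixed committee member. It spreads the rest evenly over the other reservoir members. Excursions to the reservoir carry flow $O(\delta^2Z)$, so Part 2 remains valid.

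Use the coordinates $x_i=\xi_i$ in the reservoir, $x_i=\delta\xi_i$ in committees, and $x_i=\delta^2\xi_i$ in gates. Balancing the flows into and out of the reservoir $\mathcal R$ gives

$$
(1+O(\delta))\,\frac Z\delta=\frac{n_0}{(n_0-1)P}\sum_{t\in\mathbb Z_P}\sum_{i\in\mathcal R}\mu_t(i)(1-\xi_i).
$$

The mass of the core therefore tends to zero. On $\mathcal R$, each $\mu_t$ then tends to $F_{\mathcal R}(\xi_{\mathcal R})$, where $F_{\mathcal R}$ is the map (1) with uniform centralities. Consequently $Z/\delta$ tends to a positive function $\chi(\xi_{\mathcal R})$, which equals one at the uniform probability vector.

In these coordinates, $G$ converges to the map

$$
\xi_{\mathcal R}\mapsto F_{\mathcal R}(\xi_{\mathcal R}),\qquad
\xi_i\mapsto\chi(\xi_{\mathcal R})\,T(\nu)_{\ell,p}/N_{\ell,p}\quad(i\in(\ell,p)),
$$

whose gate components are positive and do not depend on the gate coordinates. All the limits are finite and positive, so Lemma 1(ii) shows that the rescaled map extends analytically to $\delta=0$.

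The point $\nu^*$ gives a fixed point of the limit map, with a uniform reservoir and $\xi_i=\nu^*_{\ell,p}/N_{\ell,p}$. The Jacobian there is block triangular. Its reservoir block has spectral radius $1/(n_0-1)$, its committee block has the same nonzero eigenvalues as the Jacobian of $T$ at $\nu^*$, and its gate block is zero. The same holds for $\nu^\circ$. By the implicit function theorem, both stable fixed points persist for small $\delta>0$.

Finally, flow balance for the nominal matrix shows that the core has total centrality $O(\delta)$. Each reservoir centrality tends to $1/n_0$. All centralities are therefore at most $1/4\le(1-\kappa)/2$ for small $\delta$.

*Part 4: Proof of (ii).* Omit the reservoir and take $\delta=1/M$, with $M$ a large integer. Replace each committee member by $M$ clones, which have identical rows and share each incoming weight equally. Gates are not cloned, so the number of fluctuating rows is unchanged. All nominal centralities are $O(\delta)$.

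The subspace on which clones have equal self-weights is invariant under $G$. On it, write every self-weight as $\delta\xi_i$. Merging the clones recovers exactly the lifted chain of Part 2, and now $Z\to1$. Each clone of $i$ receives power $\delta\mu_0(i)$.

By (8), the argument of Part 3 applies with $\chi=1$ and no reservoir block. It gives two fixed points that are stable within the subspace. Their vectors of total committee powers tend to $\nu^*$ and $\nu^\circ$, which gives the required distance.

It remains to check the directions that break the symmetry. Let $\dot x$ have zero sum and be supported on the clones of one individual. At the fixed point, let $\bar x\le\delta$ be their common self-weight and $\bar\mu_t\le\delta$ their common mass. Their rows are equal, so $\dot x^\top C_t=0$. The derivative of (2) is then solved by $\dot\mu_t=\alpha_t\dot x$, where $\alpha$ is the periodic solution of

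$$
\alpha_t=\bar x\,\alpha_{t+1}+\bar\mu_{t+1}.
$$

Thus $\dot x$ is an eigenvector of the Jacobian of $G$, with eigenvalue $0<\alpha_0\le\delta/(1-\delta)<1$. These directions and the symmetric subspace span the whole space. ∎

### B. A Resonant Ring

**Lemma 5.** *Let $0<A\le1/2$ and $AP\ge2\cdot10^4$. There is a ring system of period $P$ with one ring, one move, all $N_\phi\le2$ and contrast at most $38A/P$, which has two stable fixed points at $1$-norm distance at least $A/5$.*

*Proof.* Write $c_\phi=\cos(2\pi\phi/P)$. Let $N_\phi=1$ if $c_\phi\ge0$ and $N_\phi=2$ otherwise, and put $w_\phi=1/N_\phi$. The move has shift $-1$ and rates

$$
q(\phi)=\frac{1+Ac_{\phi-1}}{1+Ac_\phi},\qquad |q(\phi)-1|\le a:=\frac{4\pi A}P .
$$

With $\bar q=2$, the contrast is at most $\log\frac{1+a}{1-a}\le3a\le38A/P$.

Let $\langle\cdot\rangle$ denote the average over $\mathbb Z_P$, and let $\|f\|=\langle f^2\rangle^{1/2}$. Let $p(u)$ be $P$ times the stationary law when the rate of $\phi\to\phi+1$ is $u\ge0$. The map $T$ factors through the scalar $u$, on which it acts by

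$$
u\mapsto\Lambda\psi(u),\qquad \psi(u)=\frac{\langle w\,p(u)\rangle}{\langle w\rangle},\qquad\Lambda=\lambda\langle w\rangle .
$$

Stable fixed points of this scalar map give stable fixed points of $T$. We are free to choose $\Lambda>0$.

At $u=1$, detailed balance gives $p_\phi=1+Ac_\phi$. Since $\langle wc\rangle=\langle|c|\rangle/4\ge1/8$,

$$
\psi(1)\ge1+A/8 .\tag{9}
$$

For general $u$, the net flow $up_{\phi-1}-q(\phi)p_\phi$ does not depend on $\phi$. Put $f=p-1$, and let $\Pi$ be the orthogonal projection onto functions of mean zero. With $S$ the shift on $\mathbb Z_P$, we get

$$
(uS^{-1}-I)f=\Pi\big[(q-1)(1+f)\big].
$$

The shift is an isometry. This identity and its derivative in $u$ therefore imply

$$
|u-1|\,\|f\|\le a(1+\|f\|),\qquad |u-1|\,\|f'\|\le\|f\|+a\|f'\| .
$$

Since $|w-3/4|\le1/4$ and $\langle w\rangle\ge1/2$, every function $z$ of mean zero satisfies

$$
|\langle wz\rangle|/\langle w\rangle\le\langle|z|\rangle/2\le\|z\|/2 .\tag{10}
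$$

For $|u-1|\ge2a$ we conclude that

$$
|\psi(u)-1|\le\frac a{|u-1|},\qquad|\psi'(u)|\le\frac{2a}{(u-1)^2}.\tag{11}
$$

By (9) and (11), $\psi$ attains its maximum at some $u^*$ with $|u^*-1|\le8a/A=32\pi/P\le A/90$. Choose $\Lambda=u^*/\psi(u^*)$. Then $u^*$ is a fixed point with derivative zero, and

$$
\Lambda\le\frac{1+A/90}{1+A/8}\le1-\frac A{10}.
$$

On the interval $J=[0,1-A/20]$, the bounds (11) give

$$
|\psi-1|\le\frac{80\pi}P\le\frac A{40},\qquad|\psi'|\le\frac{3200\pi}{AP}<0.51 .
$$

Thus $\Lambda\psi$ is a contraction of $J$ into itself, and it has a stable fixed point $u^\circ>0$ there. Finally, $\psi(u^*)-\psi(u^\circ)\ge A/8-A/40=A/10$. By (10), the two stationary laws are at distance at least $A/5$. ∎

### C. A System of Period Two

Short periods do not give a narrow resonance, so we use two positive feedbacks instead. The design resembles the bistability caused by reinfection in epidemic models [11].

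**Lemma 6.** *There is a ring system of period $2$, with four moves, which has two stable fixed points at $1$-norm distance at least $1/5$.*

*Proof.* Take rings $\mathsf a$ and $\mathsf b$, and let $1/\eta$ be a large integer. Put

$$
\lambda=21\cdot127,\qquad N_{\mathsf a,0}=21,\qquad N_{\mathsf b,0}=1,\qquad N_{\mathsf a,1}=N_{\mathsf b,1}=1/\eta .
$$

The moves are as follows.

| Source | Target | Shift | $q_e(0)$ | $q_e(1)$ |
|---|---|---|---|---|
| $\mathsf a$ | $\mathsf b$ | 0 | $1/\eta$ | $\eta$ |
| $\mathsf b$ | $\mathsf a$ | 0 | $1/\eta$ | $21$ |
| $\mathsf a$ | $\mathsf a$ | 1 | $\eta$ | $1$ |
| $\mathsf b$ | $\mathsf b$ | 1 | $462$ | $\eta$ |

By Lemma 1(ii), $T$ extends analytically to $\eta=0$. In that limit, balance at $(\mathsf a,0)$ forces $T_{\mathsf a,0}=T_{\mathsf b,0}=:z$. Fixed points and nonzero Jacobian eigenvalues can therefore be computed on the subspace $\nu_{\mathsf a,0}=\nu_{\mathsf b,0}$.

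On this subspace put $y=1+127\nu_{\mathsf a,0}$, so that $u_{\mathsf a}=y-1$ and $u_{\mathsf b}=21(y-1)$. Balance at $(\mathsf b,1)$ and $(\mathsf a,1)$ reads

$$
y\,T_{\mathsf b,1}=(y+21)z,\qquad y\,T_{\mathsf a,1}=(y-1)z+21\,T_{\mathsf b,1}.
$$

Normalisation gives $1/z=4+41/y+441/y^2$. Hence $y$ evolves by

$$
f(y)=1+\frac{127y^2}{4y^2+41y+441},\qquad f'>0 .
$$

Direct evaluation gives

$$
f(1)>1,\qquad f(2)=1+\tfrac{508}{539}<2,\qquad f(16)=1+\tfrac{32512}{2121}>16,\qquad f(17)=1+\tfrac{36703}{2294}<17 .
$$

The fixed-point equation is cubic, so it has one simple root in each of $(1,2)$, $(2,16)$ and $(16,17)$. At the two outer roots, $0<f'<1$. Their values of $z$ differ by more than $14/127$, so the corresponding laws are more than $28/127>1/5$ apart. By the implicit function theorem, these properties persist for a sufficiently small $\eta>0$, which we now fix. ∎

### D. Sharpness of the Threshold

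*Proof of Theorem 2.* Let $P_0=4\cdot10^4$.

Suppose first that $P\ge P_0$. Take

$$
A=\min\{1/2,\ mP\epsilon/76\},\qquad k=\lceil m/2\rceil .
$$

For $K\ge76\cdot2\cdot10^4$ we have $AP\ge2\cdot10^4$. Apply Lemma 4 to the system of Lemma 5. At most $2k-1\le m$ rows fluctuate, and the size of the fluctuation is at most $38A/(Pk)\le\epsilon$. Part (i) of that lemma requires only $n\ge7mP$. Part (ii) gives a distance of at least $A/10\ge\min\{1,mP\epsilon\}/760$.

Suppose now that $P<P_0$. The system of Lemma 6 is fixed, so its contrast is at most an absolute constant $B_0\ge1$. For $K\ge16B_0P_0^2$ we have $m\ge m\epsilon\ge16B_0$. Take $k=\lfloor m/8\rfloor\ge m/16$. Then $4(2k-1)\le m$ and $B_0/k\le\epsilon$, so Lemma 4 gives admissible schedules of period two. Part (i) requires at most $4m$ individuals plus an absolute constant, which is at most $KmP$ after enlarging $K$. Part (ii) gives a distance of at least $1/10$. ∎

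Theorems 1 and 2 together determine the order of the residual memory.

**Corollary 1 (Residual memory).** *Let $0<\epsilon\le1$. If $mP^2\epsilon\le c\kappa^3$, then $D(m,P,\epsilon)=0$. If $mP^2\epsilon\ge K$, then*

$$
10^{-3}\min\{1,mP\epsilon\}\le D(m,P,\epsilon)\le12\kappa^{-2}\min\{1,mP\epsilon\}.
$$

**Corollary 2 (Groups of a given size).** *Let $n$ be sufficiently large.*

*(i) Fix $P\ge2$ and $\kappa$. The supremum of the values of $\epsilon$ for which every sequence of $(n,P,\epsilon)$-schedules on $n$ individuals forgets its initial condition is $\Theta(1/n)$.*

*(ii) There is a bistable schedule on $n$ individuals, of period at most $n$, in which only one individual fluctuates and $\epsilon=O(n^{-2})$.*

*Proof.* For (i), the lower bound is Theorem 1(i) with $m=n$. The upper bound is Theorem 2(i) with period two, $m=\lfloor n/(2K)\rfloor$ and $\epsilon=K/(4m)$. For (ii), apply Theorem 2(i) with $m=1$, $P=\lfloor n/K\rfloor$ and $\epsilon=K/P^2$. ∎

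**Remark 1 (The role of timing).** In each example, the matrices $C_t$ form a finite set and share one strongly connected, non-star graph. If the same matrices were switched only between issues, in any order, initial power would be forgotten by [3, Theorem 4]. The bistability is due entirely to when the switching occurs.

**Remark 2 (Scope).** The constants are not optimised, $K$ is large, and the dependence on $\kappa$ is not claimed to be sharp. The examples are worst-case constructions and contain very weak ties. The $1$-norm separation in Theorem 2(ii) uses cloning, and we do not claim it for $n=O(mP)$.

## V. Conclusion

For nominal centralities bounded away from $1/2$, self-regulation in the DeGroot–Friedkin model survives periodic fluctuations within an issue up to a relative size of order $1/(mP^2)$. Beyond that order it can fail. The initial condition can then have a lasting effect of order $\min\{1,mP\epsilon\}$, and no larger.

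Two questions remain open. The first concerns arbitrary, non-periodic fluctuations in a group of size $n$. Corollary 2 shows that the tolerance is $O(n^{-2})$, but we have no matching guarantee. The second is the smallest group in which fluctuations within an issue can create two stable power structures.

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[2] P. Jia, A. MirTabatabaei, N. E. Friedkin and F. Bullo, "Opinion dynamics and the evolution of social power in influence networks," *SIAM Review*, vol. 57, 2015.

[3] M. Ye, J. Liu, B. D. O. Anderson, C. Yu and T. Başar, "Evolution of social power in social networks with dynamic topology," *IEEE Trans. Autom. Control*, vol. 63, 2018. Numbering follows arXiv:1705.09756.

[4] G. Chen, X. Duan, N. E. Friedkin and F. Bullo, "Social power dynamics over switching and stochastic influence networks," *IEEE Trans. Autom. Control*, vol. 64, 2019.

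[5] W. Xia, J. Liu, T. Başar and X.-M. Sun, "On convergence rate of a continuous-time distributed self-appraisal model with time-varying relative interaction matrices," arXiv:1703.05444, 2017.

[6] Y. Luan, M. A. Razaq, X. Wu and C. Altafini, "Signed DeGroot–Friedkin dynamics with interdependent topics," arXiv:2604.12685, 2026.

[7] L. Saloff-Coste and J. Zúñiga, "Merging and stability for time inhomogeneous finite Markov chains," arXiv:1004.2296, 2010.

[8] H. M. Gibbs, S. L. McCall and T. N. C. Venkatesan, "Differential gain and bistability using a sodium-filled Fabry–Perot interferometer," *Phys. Rev. Lett.*, vol. 36, 1976.

[9] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, vol. 8, 1989.

[10] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, 1993.

[11] Z. Feng, C. Castillo-Chavez and A. F. Capurro, "A model for tuberculosis with exogenous reinfection," *Theor. Popul. Biol.*, vol. 57, 2000.
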